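\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A dichotomy for learning graded relations\\ under closed transitivity laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuzzy set theory and decision theory offer many notions of transitivity for graded relations, and these have been proposed as domain knowledge for learning relations from data. We determine how much data such knowledge saves. A transitivity law is taken to be any condition on triples of objects that is preserved when a relation is replaced by its converse. For every topologically closed law, learning a relation on $n$ objects to a small fixed error, without features and under an arbitrary sampling distribution, takes either $\Theta(n^2)$ or at most $n^{1+o(1)}$ labelled pairs. A condition on five triples decides which case holds. In the second case, every relation that obeys the law is uniformly close to a ratio of two Kronecker product models of max-norm $n^{o(1)}$. If the labels have small bounded error, one semidefinite program, which does not depend on the law, learns from $n^{1+o(1)}$ pairs. The $o(1)$ term can decay arbitrarily slowly, and the dichotomy fails for laws that are not closed and for conditions on four objects.
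\end{abstract}

\section{Introduction}
Preferences between products, winning probabilities between players and similarities between proteins are all graded relations: they attach a number to each pair of objects. Since $n$ objects form about $n^2$ pairs, one usually measures a few pairs and predicts the others. This is only possible if something is known about the relation in advance.

Waegeman et al.\ \cite{Waegeman} built a kernel framework for this task and connected it with fuzzy set theory. They proposed symmetry, reciprocity and transitivity as domain knowledge, and they proved that suitable Kronecker product kernels can approximate all continuous symmetric or reciprocal relations. The first two properties halve the number of unknown values. The effect of transitivity is much less clear, because it comes in infinite families, such as $T$-transitivity, $g$-stochastic transitivity and cycle-transitivity \cite{DeBaets}. Which of these properties make learning easier, and by how much? Does each of them need its own algorithm?

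A few cases are understood. Linear orders and strongly stochastically transitive relations are much easier to learn than arbitrary relations, while weak and moderate stochastic transitivity are of little help \cite{Hazan,Shah}. General results on hereditary classes with finitely many values separate complexity $n^2$ from complexity $n^{2-\delta}$, for some $\delta>0$ that depends on the class \cite{Alon,Terry}. They leave room for a whole range of moderately useful transitivity properties.

We show that no such range exists. Consider any closed condition on triples that is invariant under taking the converse of a relation. One of two things happens:
\begin{itemize}
\item The condition allows two groups of objects between which every pair can take either of two values independently. Then a constant fraction of all pairs must be observed.
\item There is no such pair of groups. Then $n^{1+o(1)}$ observations suffice, for every sampling distribution and arbitrary label noise. When the label errors are small and bounded, a single polynomial-time algorithm achieves this without being told the condition.
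\end{itemize}
Throughout, the objects are known in advance and carry no features, so that any gain is due to transitivity alone. The first case is elementary. The main contribution is that this simple obstruction is the only one.

\section{General framework}
\subsection{Notation and basic concepts}
Let $\V$ be a set of $n\ge3$ nodes and let $\Ed$ be the set of ordered pairs of distinct nodes, called edges. A graded relation is a map $Q:\Ed\to[0,1]$. Its converse is the relation $(v,v')\mapsto Q(v',v)$. We collect both directions of an edge in
\[
\Qb(v,v')=\big(Q(v,v'),Q(v',v)\big)\in\K=[0,1]^2 ,
\]
and write $|\cdot|$ for the maximum norm. A relation on three nodes $1,2,3$ is identified with the point $(\Qb(1,2),\Qb(1,3),\Qb(2,3))$ of $\K^3$.

\begin{definition}
A transitivity law is a set $\Delta\subseteq\K^3$ of relations on three nodes that is invariant under permuting the nodes and under taking the converse. It is closed if it is a closed subset of $\K^3$. A relation is $\Delta$-transitive if its restriction to any three distinct nodes lies in $\Delta$.
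\end{definition}

No monotonicity, convexity or algebraic form is assumed. Symmetry, reciprocity and a restriction to finitely many values can all be made part of the law. For symmetric relations, invariance under the converse is automatic.

\begin{definition}
A law $\Delta$ is loose if there are $a,c,d\in\K$ with $c\ne d$ such that
\begin{equation}\label{eq:loose}
(a,a,a),\ (a,c,c),\ (a,c,d),\ (a,d,c),\ (a,d,d)\ \in\ \Delta .
\end{equation}
Otherwise it is rigid.
\end{definition}

A learner receives $q$ independent examples $(e,y_e)$ from an unknown distribution on $\Ed\times[0,1]$ and returns a relation $\hat Q$, whose loss is $\E(y_e-\hat Q(e))^2$. The sample complexity $q_\Delta(n,\eps)$ is the least $q$ for which some learner, for every distribution and with probability at least $2/3$, has a loss at most $\eps$ above that of every $\Delta$-transitive relation. In asymptotic statements $\Delta$ and $\eps$ are fixed and $n\to\infty$.

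\subsection{Learning under arbitrary closed laws}
\begin{theorem}\label{thm:main}
Let $\Delta$ be a closed transitivity law.
\begin{enumerate}
\item If $\Delta$ is loose, then $q_\Delta(n,\eps)=\Theta(n^2)$ for every sufficiently small $\eps>0$.
\item If $\Delta$ is rigid, then $q_\Delta(n,\eps)\le n^{1+o(1)}$ for every $\eps>0$.
\end{enumerate}
The first statement does not need closedness, and its lower bound holds already for uniformly sampled edges with exact labels.
\end{theorem}

All proofs are given in the appendix. The second statement rests on a representation theorem, to which we turn next.

\subsection{One model for all closed rigid laws}
For a matrix $h:\V^2\to\mathbb{R}$, the max-norm $\mx h$ is the least $\Gamma$ such that $h(v,v')=\phi(v)^T\psi(v')$ for vectors $\phi(v),\psi(v')$ of Euclidean length at most $\sqrt\Gamma$ \cite{Srebro}. Such an $h$ is a Kronecker product model in the sense of \cite{Waegeman}, with node features $(\phi(v),\psi(v))$. Here the features are learned from the data.

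\begin{theorem}\label{thm:rep}
Let $\Delta$ be a closed rigid law and let $0<\eps<1$. There is $\Gamma=n^{o(1)}$ such that for every $\Delta$-transitive relation $Q$ on $n$ nodes there are matrices $h,s$ with $\mx h,\mx s\le\Gamma$ and
\begin{equation}\label{eq:rep}
|h(e)-Q(e)s(e)|\le\eps\,s(e)-1\qquad\text{for all }e\in\Ed .
\end{equation}
In particular, $s>0$ and $|h/s-Q|<\eps$ on all edges.
\end{theorem}

The proof goes as follows. Rigidity forbids large sets of nodes whose rows in the matrix of $Q$ cross pairwise. Given any distribution on the edges, we reweight rows and columns, at a small cost, until the distribution expands well and no large subrectangle is combinatorially simpler than the whole. Then $Q$ is almost constant on independently drawn rows and columns. We transfer this to the endpoints of a long random walk, then to shorter walks, and finally to single edges. The minimax theorem turns these reweightings into the features of $h$ and $s$.

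Since (\ref{eq:rep}) is convex in $(h,s)$, it leads to the following optimization problem:
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\text{minimize}&&\max(\mx h,\mx s)\\
&\text{subject to}&&|h(e)-y_e\,s(e)|\le2\eps\,s(e)-1\quad\text{for all examples }(e,y_e).
\end{aligned}
\end{equation}
This is a semidefinite program in which $\Delta$ does not appear.

\begin{theorem}\label{thm:alg}
Let $\Delta$ be a closed rigid law, let $Q$ be $\Delta$-transitive and let $0<\eps\le1/3$. Draw $q$ edges independently from any distribution, with labels that satisfy $|y_e-Q(e)|\le\eps$. A feasible solution $(h,s)$ of (\ref{eq:sdp}) within a factor two of the optimum can be found in polynomial time. With probability at least $2/3$, it satisfies $s(e)>0$ and $|h(e)/s(e)-Q(e)|\le3\eps$ outside a set of edges of probability $n^{o(1)}\sqrt{n/q}$.
\end{theorem}

If an edge can be measured repeatedly with independent unbiased outcomes in $[0,1]$, averaging $O(\eps^{-2}\log q)$ measurements gives such labels with high probability. For arbitrary noise, Theorem~\ref{thm:main} bounds the sample size, but we make no claim about running time.

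\section{Special relations}
\subsection{Reciprocal relations}
A relation is reciprocal if $Q(v,v')+Q(v',v)=1$. Cycle-transitivity bounds $Q(1,2)+Q(2,3)+Q(3,1)-1$ from above by a function of the three summands, taken in increasing order \cite{DeBaets}. Every upper semicontinuous bound defines a closed law, so Theorem~\ref{thm:main} applies to all of them.

A reciprocal relation is $g$-stochastically transitive if $Q(1,2)\ge1/2$ and $Q(2,3)\ge1/2$ imply $Q(1,3)\ge g(Q(1,2),Q(2,3))$, for any three distinct nodes. Because of ties these laws need not be closed, but the same proof covers them.

\begin{proposition}\label{prop:rec}
Let $g:[1/2,1]^2\to[0,1]$ be increasing and commutative, with $g(1/2,1/2)=1/2$. The sample complexity of $g$-stochastic transitivity is at most $n^{1+o(1)}$ if $g\ge\max$. Otherwise it is $\Theta(n^2)$ for all small $\eps$.
\end{proposition}

Rigidity does not require a ranking of the nodes. Consider a weighted version of the species competition model in \cite{Waegeman}, in which $Q(v,v')$ is the total weight of the limiting factors on which $v$ beats $v'$, without ties. Suppose that the weights sum to one and have distinct subset sums. The triples that arise form a finite law. It is rigid: if $c$ and $d$ disagree on some factor, then $(a,c,d)$ and $(a,d,c)$ order the first two nodes oppositely on that factor. Yet three nearly equal weights allow rock-paper-scissors cycles.

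\subsection{Symmetric relations}
For a t-norm $T$, a symmetric relation is $T$-transitive if $T(Q(1,2),Q(2,3))\le Q(1,3)$ for any three distinct nodes.

\begin{proposition}\label{prop:sym}
The sample complexity of $T$-transitivity is at most $n^{1+o(1)}$ for the minimum t-norm $T_{\bf M}$. For every other t-norm it is $\Theta(n^2)$ for all small $\eps$.
\end{proposition}

\subsection{Crisp and ordinal-valued relations}
With finitely many values every law is closed, and the dichotomy becomes a counting theorem.

\begin{corollary}\label{cor:count}
Let $\Delta$ be a finite transitivity law. The number of $\Delta$-transitive relations on $n$ nodes is at least $2^{\lfloor n^2/4\rfloor}$ if $\Delta$ is loose, and at most $2^{n^{1+o(1)}}$ if it is rigid. In particular, one of these two bounds holds for the edge-colourings of the complete graph that use a fixed finite set of colours and avoid any given family of coloured triangles.
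\end{corollary}

\section{Limits of the dichotomy}
The bound $n^{1+o(1)}$ cannot be improved for closed rigid laws in general. Closedness and the restriction to triples are both needed.

\begin{proposition}\label{prop:limits}
Let $\eps=1/20$.
\begin{enumerate}
\item For every function $\xi(n)\to0$ there is a closed rigid law with $q_\Delta(n,\eps)\ge n^{1+\xi(n)}$ for infinitely many $n$.
\item There is a class of crisp symmetric relations, defined by a condition on four nodes, with sample complexity $\Theta(n^{3/2})$.
\item There is a transitivity law that is not closed, with $q_\Delta(n,\eps)=\Theta(n^{3/2})$.
\end{enumerate}
\end{proposition}

\section{Relationships with machine learning and combinatorics}
The closest statistical result is due to Shah et al.\ \cite{Shah}. With one noisy comparison per pair, they obtain a minimax risk of order $1/n$, up to logarithms, under strong stochastic transitivity, and a constant risk under moderate or weak stochastic transitivity. Hazan et al.\ \cite{Hazan} learn linear orders efficiently through a semidefinite relaxation. For their specific classes these results are more precise than ours. The max-norm and its generalization bounds come from \cite{Srebro}, and our minimax step is a variant of the duality between margin and discrepancy \cite{Linial}.

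Corollary~\ref{cor:count} belongs to the study of hereditary classes. The quadratic term in the logarithm of the number of colourings is described by container methods \cite{Falgas}. When that term vanishes, the general upper bound is $2^{n^{2-\delta}}$, proved in \cite{Alon} for graphs and in \cite{Terry} for finite binary languages. For finite transitivity laws we lower the exponent from $2-\delta$ to $1+o(1)$. Regularity lemmas for bounded VC dimension \cite{Lovasz} approximate a matrix under product distributions. They give no control on a sparse set of edges, where an arbitrary sampling distribution may live.

For two-valued matrices, our condition on rows says that they form a cross-free family in the sense of Karzanov and Lomonosov. Tomon \cite{Tomon} proved that such families have linear size. Gou et al.\ \cite{Gou} obtained almost linear Zarankiewicz bounds for Boolean combinations of the related $k$-wise laminar families; see also \cite{Tong}. Splitting along one row to reduce the number of pairwise crossing rows is a familiar device there, and we use it too. However, with more than two values the level sets of a relation need not be cross-free, and we know of no reduction to the two-valued case. With a continuum of values, the permitted number of crossing rows also depends on the scale. We handle this with hypercontractivity, whose connection with maximal correlation goes back to Ahlswede and G\'acs \cite{Ahlswede}.

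\section{Conclusion}
In the absence of features, a closed transitivity law either leaves the sample complexity quadratic or makes it at most almost linear. In the second case a ratio of two Kronecker product models captures the gain without knowledge of the law. We leave open whether invariance under the converse can be dropped, whether $n^{o(1)}$ can be replaced by a power of $\log n$ for finite laws, and whether polynomial time is possible under arbitrary label noise.

\appendix
\section{Appendix}
\subsection{Formal definitions and standard results}
A class of relations $\gamma$-shatters edges $e_1,\dots,e_d$ if there are $t_i\in[0,1]$ such that for every $\sigma\in\{\pm1\}^d$ some member $Q$ has $\sigma_i(Q(e_i)-t_i)\ge\gamma$ for all $i$. The largest such $d$ is denoted by $\mathrm{fat}_\gamma$. In the following three facts, the $\sigma_i$ are independent uniform signs.

\begin{description}
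\item[(F1)] The sample complexity of a $[0,1]$-valued class under squared loss is $O(\eps^{-2}(1+\mathrm{fat}_{c_0\eps})\log^2(2/\eps))$, where $c_0>0$ is absolute \cite[Chapter~19]{Anthony}.
\item[(F2)] For any edges $e_1,\dots,e_q$ and numbers $|t_i|\le1$,
\[
\E\sup_{\mx h\le1}\sum_i\sigma_it_ih(e_i)\le3\sqrt{nq}.
\]
Indeed, by Grothendieck's inequality the unit ball lies in $1.79$ times the convex hull of at most $4^n$ sign matrices \cite{Srebro}. The expected maximum over these matrices is at most $\sqrt{2q\ln4^n}$.
\item[(F3)] Let $e_1,\dots,e_q$ be independent and identically distributed, and let $\mathcal L$ be a class of real functions with $\E\sup_{L\in\mathcal L}\frac1q\sum_i\sigma_iL(e_i)\le R$. With probability at least $5/6$, every $L\in\mathcal L$ with $\min_iL(e_i)\ge1$ has $\Pr(L\le0)\le2R+q^{-1/2}$ \cite[Chapter~5]{Mohri}.
\end{description}

Let $r$ be an integer-valued function on $(0,1)$ with $r(\eps)>2/\eps$, so that $r(\eps)\ge3$. Let $M:X\times Y\to\K$ be a finite matrix.

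\begin{definition}
Rows $x,x'$ $\eps$-cross if there are $c,d\in\K$ with $|c-d|\ge\eps$ such that each of $(c,c),(c,d),(d,c),(d,d)$ is within $1/r(\eps)$ of $(M(x,y),M(x',y))$ for some column $y$. Crossing of columns is defined in the same way. The matrix is uncrossed if, for every $\eps\in(0,1)$, no $r(\eps)$ rows and no $r(\eps)$ columns pairwise $\eps$-cross.
\end{definition}

No row crosses itself, because $r(\eps)>2/\eps$. Closedness and rigidity enter the upper bounds only through the next lemma.

\begin{lemma}\label{lem:compact}
For a closed rigid law $\Delta$, the function $r$ can be chosen so that the restriction of $\Qb$ to $X\times Y$ is uncrossed for every $\Delta$-transitive $Q$ and all disjoint node sets $X,Y$.
\end{lemma}
\begin{proof}
The columns are rows of the converse relation, so it suffices to treat rows. Fix $\eps$ and suppose that no integer $r>2/\eps$ works. For each such $r$ we obtain a $\Delta$-transitive relation, nodes $x_1,\dots,x_r$ and, for $i<j$, points $a_{ij}=\Qb(x_i,x_j)$, $c_{ij}$, $d_{ij}$ with $|c_{ij}-d_{ij}|\ge\eps$. For these points the last four triples of (\ref{eq:loose}) are within $1/r$ of $\Delta$.

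Given $\gamma>0$, partition $\K^3$ into finitely many sets of diameter at most $\gamma$, and label $\{i,j\}$ by the set that contains $(a_{ij},c_{ij},d_{ij})$. For large $r\ge1/\gamma$, Ramsey's theorem gives $i<j<l$ whose three pairs have the same label. Since $(a_{ij},a_{il},a_{jl})\in\Delta$, all five triples of (\ref{eq:loose}) formed from $a_{ij},c_{ij},d_{ij}$ are within $\gamma$ of $\Delta$. Let $\gamma\to0$ and pass to a convergent subsequence. As $\Delta$ is closed, it is loose, a contradiction.
\end{proof}

\subsection{The structure of uncrossed matrices}
In this subsection $M$ is uncrossed. Constants may depend on the function $r$, but never on $M$. A rectangle is a nonempty set $A\times B\subseteq X\times Y$. We write
\[
\mu(f\otimes g)=\sum_{x,y}\mu(x,y)f(x)g(y),\qquad \|f\|_{p,\alpha}=\Big(\sum_x\alpha(x)|f(x)|^p\Big)^{1/p}.
\]

Given $\gamma\in(0,1)$, put $k=r(\gamma)$ and partition $\K$ into $k^2$ squares of diameter $1/k<\gamma/2$, called colours. Let $\chi(x,y)$ be the colour containing $M(x,y)$. The \emph{type} of two rows is
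\[
\tau(x,x')=\{(\chi(x,y),\chi(x',y)):y\in Y\}.
\]
The rows \emph{conflict} if their type contains $\{C,D\}^2$ for colours $C\ni c$ and $D\ni d$ with $|c-d|\ge\gamma$. Conflicting rows $\gamma$-cross. Conflict of columns is defined in the same way. A colour $C$ is \emph{pinned} on $A\subseteq X$ if some $z\in Y$ has $\chi(x,z)=C$ for all $x\in A$. Types, conflicts and pinning always refer to the whole matrix.

The \emph{rank} of a rectangle $A\times B$ is the sum of four numbers:
\begin{itemize}
\item the number of colours that occur in $A\times B$;
\item the number of colours that are not pinned on $A$;
\item the largest size of a set of pairwise conflicting rows in $A$;
\item the largest size of a set of pairwise conflicting columns in $B$.
\end{itemize}
The rank is at most $4k^2$. None of the four numbers increases on passing to a subrectangle, so a subrectangle of equal rank preserves all four.

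\begin{definition}
Let $1<p<2$ and $\gamma,\zeta\in(0,1)$. Let $\nu$ be a probability distribution on $X\times Y$ whose marginals $\alpha,\beta$ have supports $A,B$. It is $(p,\gamma,\zeta)$-stable if
\begin{description}
\item[(S1)] $\nu(f\otimes g)\le\|f\|_{p,\alpha}\|g\|_{p,\beta}$ for all $f,g\ge0$;
\item[(S2)] every subrectangle of $A\times B$ of smaller rank has probability at most $\zeta$.
\end{description}
\end{definition}

Every measure can be made stable by reweighting its rows and columns.

\begin{lemma}\label{lem:extract}
Let $\mu$ be a measure on a rectangle $X_0\times Y_0$, and let $\alpha_0,\beta_0$ be positive weights on $X_0,Y_0$. Let $f_0,g_0\ge0$ satisfy $\|f_0\|_{p,\alpha_0},\|g_0\|_{p,\beta_0}\le1$ and $\mu(f_0\otimes g_0)>0$. Then there are $f,g\ge0$ on $X_0,Y_0$ with $\|f\|_{p,\alpha_0}=\|g\|_{p,\beta_0}=1$ such that
\[
Z:=\mu(f\otimes g)\ge\zeta^{4k^2}\mu(f_0\otimes g_0)
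\]
and $\nu(x,y)=f(x)g(y)\mu(x,y)/Z$ is $(p,\gamma,\zeta)$-stable.
\end{lemma}
\begin{proof}
For a rectangle $R\subseteq X_0\times Y_0$, let $Z(R)$ be the maximum of $\mu(f\otimes g)$ over nonnegative unit vectors supported on the sides of $R$. Choose $R=A\times B$ to maximize $\zeta^{\rk R}Z(R)$, and to be minimal under inclusion subject to this. Let $f,g$ attain $Z=Z(R)$. Comparison with $X_0\times Y_0$ gives the bound on $Z$. By minimality, $f$ and $g$ are positive on $A$ and $B$.

Differentiating $\mu(f\otimes g)/\|f\|_{p,\alpha_0}$ with respect to $f(x)$ gives
\[
\sum_y\mu(x,y)g(y)=Z\alpha_0(x)f(x)^{p-1}\qquad(x\in A).
\]
Thus $\nu$ has marginal $\alpha=f^p\alpha_0$, and likewise $\beta=g^p\beta_0$. For $f',g'\ge0$, maximality gives
\[
\nu(f'\otimes g')=\mu(ff'\otimes gg')/Z\le\|ff'\|_{p,\alpha_0}\|gg'\|_{p,\beta_0}=\|f'\|_{p,\alpha}\|g'\|_{p,\beta}.
\]
Finally, if $R'\subseteq R$ has smaller rank, then $\nu(R')\le Z(R')/Z\le\zeta$.
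\end{proof}

A stable distribution has one dominant value under the product of its marginals.

\begin{lemma}\label{lem:dominant}
For $1<p<2$ and $\eps\in(0,1)$ there are $\gamma,\zeta\in(0,1)$, with $\gamma\le1/r(\eps)$, such that for every $(p,\gamma,\zeta)$-stable $\nu$ some $m\in\K$ has these properties:
\begin{enumerate}
\item[(a)] $(\alpha\times\beta)\{|M-m|>\eps\}\le1/2$.
\item[(b)] If $c$ is a value of $M$ on $A\times B$, and some $z\in Y$ satisfies $|M(x,z)-c|\le1/r(\eps)$ for all $x\in A$, then $|c-m|<\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r(\eps)$. Choose $\gamma\le1/r$ so small that
\begin{equation}\label{eq:gamma}
r^2\Big(\gamma^2+\frac{32r^2\gamma^2}{2-p}\Big)<\frac12 .
\end{equation}
Put $N=k^22^{k^4}$ and $\zeta=\gamma^2/N$.

Fix $x_0\in A$. Partition $A\times B$ into at most $N$ rectangles according to $\tau(x_0,x)$ and $\chi(x_0,y)$. Call $(x,y)$ \emph{typical for $x_0$} if its part has the same rank as $A\times B$. By (S2), the other entries have probability at most $\gamma^2$. A typical entry $(x,y)$ has two properties.
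\begin{enumerate}
\item[(i)] The row $x$ does not conflict with $x_0$. Otherwise all rows of the part would conflict with $x_0$, since they have the same type. Adding $x_0$ would then enlarge any pairwise conflicting set among them, so the part would have smaller rank.
\item[(ii)] We have $(\chi(x_0,y),D)\in\tau(x_0,x)$ for every colour $D$ occurring in $A\times B$. Indeed, $D$ occurs at some entry $(x',y')$ of the part, where $\tau(x_0,x')=\tau(x_0,x)$ and $\chi(x_0,y')=\chi(x_0,y)$.
\end{enumerate}
If $(x,y)$ and $(x,y')$ are both typical, then (ii) shows that $\tau(x_0,x)$ contains $\{\chi(x_0,y),\chi(x_0,y')\}^2$. By (i), $|M(x_0,y)-M(x_0,y')|<\gamma$. Let $\varphi(y)$ be either coordinate of $M(x_0,y)$. Drawing $x$ from $\alpha$, and $y,y'$ independently from $\nu(\cdot\mid x)$, we get
\[
\E\Var(\varphi\mid x)=\tfrac12\E(\varphi(y)-\varphi(y'))^2\le2\gamma^2 .
\]

Apply (S1) to $1+tf$ and $1+tg$, where $f,g$ have mean zero and variance one. The terms of order $t^2$ give $\nu(f\otimes g)\le p-1$. Hence $\Var\E(\varphi\mid x)\le(p-1)^2\Var\varphi$, and so $\Var\varphi\le2\gamma^2/(2-p)$.

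This holds for every row of $A$ and, by the same argument, for every column of $B$. The variance of a function of two independent variables is at most the sum of its two expected conditional variances. Let $m$ be the mean of $M$ under $\alpha\times\beta$. Summing over both coordinates gives $\E_{\alpha\times\beta}|M-m|^2\le8\gamma^2/(2-p)$, and therefore
\begin{equation}\label{eq:cheb}
(\alpha\times\beta)\Big\{|M-m|>\frac1{2r}\Big\}\le\frac{32r^2\gamma^2}{2-p}.
\end{equation}
This proves (a).

For (b), draw $(x_1,y_1),\dots,(x_r,y_r)$ independently from $\nu$. By (\ref{eq:gamma}) and (\ref{eq:cheb}) there is an outcome in which, for all $i\ne j$, the entry $(x_j,y_j)$ is typical for $x_i$ and $|M(x_i,y_j)-m|\le1/(2r)$. Every point of the colour $D_{ij}=\chi(x_i,y_j)$ is then within $1/r$ of $m$. Let $C$ be the colour of $c$. By (ii), applied in both orders, $\tau(x_i,x_j)$ contains
\[
(D_{ij},D_{ij}),\qquad(D_{ij},C),\qquad(C,D_{ji}).
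\]
The column $z$ supplies the pattern $(c,c)$ to within $1/r$. If $|c-m|\ge\eps$, the rows $x_1,\dots,x_r$ would pairwise $\eps$-cross.
\end{proof}

The distribution $\nu$ may live on a tiny part of $A\times B$, so (a) says nothing yet about $M$ under $\nu$. Random walks will bridge this gap. Let $\pi$ be a distribution on $X\times Y$ with marginals $\alpha,\beta$. Start at a row drawn from $\alpha$ and move alternately to columns and rows, using the conditional distributions of $\pi$. For odd $\ell$, let $\pi_\ell$ be the joint distribution of the starting row and the column reached after $\ell$ steps. It has marginals $\alpha,\beta$, and $(\pi_\ell)_3=\pi_{3\ell}$ by reversibility.

We use a standard pruning step. If $\pi(F)\ge w>0$, there is a rectangle $X_1\times Y_1$, inside the supports of $\alpha$ and $\beta$, such that the restriction $\rho$ of $\pi$ to $F\cap(X_1\times Y_1)$ satisfies
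\begin{equation}\label{eq:prune}
\rho(X\times Y)\ge\frac w3,\qquad\rho(\{x\}\times Y)\ge\frac w3\alpha(x),\qquad\rho(X\times\{y\})\ge\frac w3\beta(y)
\end{equation}
for all $x\in X_1$ and $y\in Y_1$. To obtain it, delete violating rows and columns one at a time. The mass lost is at most $2w/3$.

\begin{lemma}\label{lem:descent}
For every $\eps\in(0,1)$ there is $\eps^*\in(0,1)$ such that, for every distribution $\pi$ on $X\times Y$ and every $m\in\K$,
\[
\pi_3\{|M-m|>\eps^*\}\le\eps^*\quad\Longrightarrow\quad\pi\{|M-m|>\eps\}\le\eps .
\]
\end{lemma}
\begin{proof}
Put $r=r(\eps)$, $w=\eps/r^2$ and $\eps^*=(w/3)^{2r+1}/r^2$. Suppose that the premise holds and the conclusion fails. Dividing $\K$ into $r^2$ squares, we find a set $F$ with $\pi(F)\ge w$ on which $M$ is within $1/r$ of a point $c$ with $|c-m|>\eps$.

Draw a column $z$ from $\beta$, and from it start $r$ independent two-step walks $z,x_i,y_i$. By (\ref{eq:prune}), all entries $(x_i,z)$ and $(x_i,y_i)$ lie in $F$ with probability at least $(w/3)^{2r+1}$. For $i\ne j$, the entry $(x_i,y_j)$ has distribution $\pi_3$. By a union bound, there is an outcome in which also $|M(x_i,y_j)-m|\le\eps^*\le1/r$ for all $i\ne j$.

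Take distinct indices $i,j,l$. In the columns $z,y_i,y_j,y_l$, the rows $x_i,x_j$ show the patterns $(c,c),(c,m),(m,c),(m,m)$ to within $1/r$. So $x_1,\dots,x_r$ pairwise $\eps$-cross, a contradiction.
\end{proof}

Under a strong enough form of (S1), a value that is frequent under $\pi$ cannot be very rare in every column.

\begin{lemma}\label{lem:spread}
For $\eps,w,\theta\in(0,1)$ there is $b>0$ with the following property. Let $|X|\le n$, and let $\pi$ be a distribution with marginals $\alpha,\beta$ that satisfies (S1) with exponent $9/8$. If $\pi(F)\ge w$, then there are a value $c$ of $M$ on $F$ and a column $z$ with $\beta(z)>0$ such that
\[
\alpha\{x:|M(x,z)-c|\le\eps\}\ge b\,n^{-\theta}.
\]
\end{lemma}
\begin{proof}
Choose an even $j$ with $2^{-j}\le\theta$. Define $\eps_j=\eps$ and $\eps_{i-1}=1/(2r(\eps_i/3))$, so that $\eps_{i-1}<\eps_i/12$. After shrinking $F$, and reducing $w$ by a constant factor, all values of $M$ on $F$ are within $\eps_0$ of one of them, $c$. Take $X_1,Y_1,\rho$ as in (\ref{eq:prune}).

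Call a nonempty set $A_0\subseteq X_1$ \emph{$i$-good} if some $z\in Y_1$ has $|M(x,z)-c|\le\eps_i$ for all $x\in A_0$. Define $i$-good subsets of $Y_1$ in the same way. We claim that for every $(i-1)$-good $A_0\subseteq X_1$ there is an $i$-good $B_0\subseteq Y_1$ with
\begin{equation}\label{eq:sqrt}
\beta(B_0)\ge b_i\,\alpha(A_0)^{1/2},
\end{equation}
where $b_i>0$ is a constant.

Put $a=\alpha(A_0)$. Take $\gamma,\zeta$ from Lemma~\ref{lem:dominant} for $p=3/2$ and accuracy $\eps_i/3$. Apply Lemma~\ref{lem:extract} to $\rho$ on $A_0\times Y_1$, with weights $\alpha,\beta$ and constant functions $f_0=a^{-2/3}$, $g_0=1$. We obtain $f,g$ and a stable distribution $\nu$, supported in $F$, with
\[
Z\ge\zeta^{4k^2}(w/3)\,a^{1/3}.
\]
Let $m$ be given by Lemma~\ref{lem:dominant} for $\nu$, and let $c'$ be the value of an entry in the support of $\nu$. On $A_0$, the column that makes $A_0$ good is within $\eps_{i-1}+\eps_0\le1/r(\eps_i/3)$ of $c'$. By (b), $|c'-m|<\eps_i/3$, and hence $|c-m|\le2\eps_i/3$. By (a), there is a row $x\in A_0$ for which the set
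\[
B_0=\{y\in Y_1:|M(x,y)-c|\le\eps_i\}
\]
has $\nu(X\times B_0)\ge1/2$. This set is $i$-good. Since $8/9-2/3=2/9$, the assumption on $\pi$ and H\"older's inequality give
\[
Z/2\le\pi(f\otimes g\mathbf 1_{B_0})\le\|f\|_{9/8,\alpha}\,\|g\mathbf 1_{B_0}\|_{9/8,\beta}\le a^{2/9}\beta(B_0)^{2/9}.
\]
The two bounds on $Z$ prove (\ref{eq:sqrt}) with $b_i=(\zeta^{4k^2}w/6)^{9/2}$.

The transpose of $M$ is uncrossed, so the claim also holds with rows and columns exchanged. By (\ref{eq:prune}), some $x\in X_1$ has $\alpha(x)\ge w/(3n)$, and $\{x\}$ is $0$-good. After $j$ applications of the claim we reach a $j$-good set of rows of measure at least $b\,n^{-2^{-j}}$.
\end{proof}

We can now show that $M$ is almost constant under a stable distribution itself. It is essential that $\gamma$ does not depend on $\theta$.

\begin{proposition}\label{prop:constant}
For $1<p<2$ and $\eps\in(0,1)$ there is $\gamma\in(0,1)$ such that the following holds for every $\theta\in(0,1)$ and all sufficiently large $n$. If $|X|\le n$ and $\nu$ is $(p,\gamma,n^{-\theta})$-stable, then $\nu\{|M-m|>\eps\}\le\eps$ for some $m\in\K$.
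\end{proposition}
\begin{proof}
Let $Pg(x)=\E_\nu(g(y)\mid x)$, and let $P^*$ be the adjoint conditional expectation. By (S1), both are contractions from $L^p$ to $L^{p/(p-1)}$. For $u\ge p$, Jensen's inequality gives $|Pg|^{u/p}\le P|g|^{u/p}$, and likewise for $P^*$. So both are contractions from $L^u$ to $L^{u/(p-1)}$.

Choose $i$ with $2/(p-1)^i\ge9$. An alternating product of at least $i$ of these operators is a contraction from $L^2$ to $L^9$ and, by duality, from $L^{9/8}$ to $L^2$. Fix $\ell=3^j\ge2i$, which depends only on $p$. Then $\nu_\ell$ satisfies (S1) with exponent $9/8$.

Let $\eta$ be obtained from $\eps$ by applying the map $\eps\mapsto\eps^*$ of Lemma~\ref{lem:descent} $j$ times. Take $\gamma,\zeta$ from Lemma~\ref{lem:dominant} for $p$ and accuracy $\eta/2$. For large $n$ we have $n^{-\theta}\le\zeta$, so that lemma gives a point $m$ for $\nu$. By Lemma~\ref{lem:descent}, it suffices to prove $\nu_\ell\{|M-m|>\eta\}\le\eta$.

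Suppose otherwise. Lemma~\ref{lem:spread}, with parameters $\eta/2,\eta,\theta/2$, gives a point $c$ with $|c-m|>\eta$ and a column $z\in B$ such that, for large $n$,
\[
\alpha\{x:|M(x,z)-c|\le\eta/2\}\ge b\,n^{-\theta/2}>k^2n^{-\theta}.
\]
This set contains a set $A'\subseteq A$ with $\alpha(A')>n^{-\theta}$ on which the column $z$ has a single colour $C$. By (S2), $A'\times B$ has the same rank as $A\times B$. As $C$ is pinned on $A'$, it is therefore pinned on $A$, possibly by another column.

Let $c'=M(x,z)$ for some $x\in A'$. This is a value of $M$ on $A\times B$, and it lies in $C$, whose diameter is less than $\gamma\le1/r(\eta/2)$. Lemma~\ref{lem:dominant}(b) gives $|c'-m|<\eta/2$. Hence $|c-m|<\eta$, a contradiction.
\end{proof}

\subsection{Proofs}

\begin{proof}({\bf Theorem~\ref{thm:rep}})
Take $r$ from Lemma~\ref{lem:compact}. Fix $\delta\in(0,1/2)$ and define $p$ by $1/p=1/2+\delta$. Take $\gamma$ from Proposition~\ref{prop:constant} for accuracy $\eps/4$, and put
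\[
k=r(\gamma),\qquad\theta=\delta/(4k^2),\qquad\lambda=\eps(2n)^{-3\delta}/40 .
\]
We show that $\Gamma=1/\lambda$ works for all large $n$. This suffices, since $\delta$ is arbitrary.

Consider a zero-sum game. The first player chooses functions $f,g:\V\to[0,\sqrt{2n}]$ and a number $t\in[0,1]$. The second chooses an edge $(v,v')$ and a node $u$. The first player receives
\[
f(v)g(v')\big(\eps-|Q(v,v')-t|\big)-\lambda\big(f(u)^2+g(u)^2\big).
\]
Fix a mixed strategy of the second player, with marginals $\mu$ on $\Ed$ and $\pi$ on $\V$, and put $\omega(u)=\pi(u)/2+1/(2n)$. A random partition shows that $\V$ splits into sets $X,Y$ with $\mu(X\times Y)\ge1/4$. The matrix $M=\Qb$ on $X\times Y$ is uncrossed.

Apply Lemma~\ref{lem:extract} to $\mu$ on $X\times Y$, with weights $\omega$, with $f_0=g_0=1$ and with $\zeta=n^{-\theta}$. We get $f,g$, which we extend by zero, and a stable $\nu$, with $Z\ge n^{-\delta}/4$. Let $t$ be the first coordinate of the point $m$ in Proposition~\ref{prop:constant}. Then $\E_\nu|Q-t|\le\eps/2$, so
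\[
\E_\mu\big[f(v)g(v')(\eps-|Q(v,v')-t|)\big]\ge\eps Z/2\ge\eps n^{-\delta}/8 .
\]
Since $\omega\ge1/(2n)$ and $\|f\|_{p,\omega}=1$, we have $\max f\le(2n)^{1/p}$ and thus $\|f\|_{2,\omega}\le(2n)^\delta$. The same holds for $g$. Divide both functions by $(2n)^\delta$. They are now bounded by $\sqrt{2n}$, the last expectation is at least $5\lambda$, and $\E_\pi(f^2+g^2)\le4$ because $\pi\le2\omega$. So the first player has a reply with expected payoff at least $\lambda$.

The payoff vectors form a compact subset of a finite-dimensional space. By the minimax theorem, there is a finitely supported random choice of $(f,g,t)$ whose expected payoff is at least $\lambda$ against every edge and node. Put $S=1+\max_u\E(f(u)^2+g(u)^2)$. For every edge,
\[
\E\big[f(v)g(v')(\eps-|Q(v,v')-t|)\big]\ge\lambda S .
\]
Define
\[
s(v,v')=\frac{\E[f(v)g(v')]}{\lambda S},\qquad h(v,v')=\frac{\E[t\,f(v)g(v')]}{\lambda S}.
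\]
The numerators are inner products of vectors of squared length at most $S$, so both max-norms are at most $1/\lambda$. Finally,
\[
|h-Qs|\le\frac{\E[f(v)g(v')\,|t-Q|]}{\lambda S}\le\eps s-1 .\qedhere
\]
\end{proof}

\begin{proof}({\bf Theorem~\ref{thm:main}})
Let $\Delta$ be rigid, and suppose that $e_1,\dots,e_d$ are $\gamma$-shattered with thresholds $t_i$. For each sign vector $\sigma$, take a relation $Q$ that realizes it, and take $h,s$ from Theorem~\ref{thm:rep} with accuracy $\gamma$. Then
\[
\sigma_i\big(h(e_i)-t_is(e_i)\big)\ge\gamma s(e_i)-|h(e_i)-Q(e_i)s(e_i)|\ge1 .
\]
Sum over $i$ and average over $\sigma$. By (F2), $d\le6\Gamma\sqrt{nd}$. Hence
\begin{equation}\label{eq:fat}
\mathrm{fat}_\gamma\le36\,\Gamma^2n=n^{1+o(1)},
\end{equation}
and (F1) gives the second statement.

Let $\Delta$ be loose. Split $\V$ into linearly ordered sets $X,Y$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $\Qb(x,x')=a$ for $x<x'$ in $X$, and $\Qb(y',y)=a$ for $y<y'$ in $Y$. Choose each $\Qb(x,y)$ from $\{c,d\}$ by an independent fair coin. Up to relabelling, every triple is one of (\ref{eq:loose}) or the converse of one. So $Q$ is $\Delta$-transitive.

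Put $\kappa=|c-d|$ and sample edges uniformly, with exact labels. There are $\lfloor n^2/4\rfloor\ge n^2/5$ coins, so a sample of size at most $n^2/10$ leaves at least $n^2/10$ of them unseen. Condition on the sample and on the output of the learner. Each unseen coin causes an error of at least $\kappa/2$ on one of its two edges with probability at least $1/2$, independently of the others. With probability at least $1/2$ this happens for at least half of them, and the loss is then at least $\kappa^2/80$. Thus $q_\Delta(n,\eps)>n^2/10$ for $\eps<\kappa^2/80$. The upper bound follows from (F1) and $\mathrm{fat}_\gamma\le n^2$.
\end{proof}

\begin{proof}({\bf Theorem~\ref{thm:alg}})
The inequality $\mx h\le\Gamma$ says that $h$ is the off-diagonal block of a positive semidefinite $2n\times2n$ matrix with diagonal entries at most $\Gamma$. So (\ref{eq:sdp}) is a semidefinite program. The point $s\equiv2/\eps$, $h=2Q/\eps$ is strictly feasible and has max-norm $O(\sqrt n/\eps)$, and the optimum is at least $1$. The ellipsoid method therefore finds a solution of the stated quality in time polynomial in the size of the rational input.

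The matrices of Theorem~\ref{thm:rep} are feasible, so the solution has max-norms at most $2\Gamma$. On the training edges $s>0$, and both functions
\[
L_\pm(e)=3\eps\,s(e)\pm\big(h(e)-Q(e)s(e)\big)
\]
are at least $1$. Here $Q$ is fixed and $|3\eps\mp Q|\le2$. By (F2), we can apply (F3) to each sign with $R=18\Gamma\sqrt{n/q}$. With probability at least $2/3$, both functions are then positive outside a set of probability $72\Gamma\sqrt{n/q}+2/\sqrt q$. Where both are positive, $s>0$ and $|h/s-Q|<3\eps$.
\end{proof}

\begin{proof}({\bf Proposition~\ref{prop:rec}})
Commutativity of $g$ gives invariance under the converse. Let $g\ge\max$ and $Q(x,x')\ge1/2$. We claim that $Q(x,y)\ge Q(x',y)$ for every other node $y$. If $Q(x',y)\ge1/2$, apply transitivity to $(x,x',y)$. If $Q(x,y)\le1/2$, apply it to $(y,x,x')$. In the remaining case there is nothing to prove. So each coordinate of the difference of two rows has constant sign, and no two rows cross. By reciprocity, no two columns cross. The conclusion of Lemma~\ref{lem:compact} holds, and with it the upper bound.

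Otherwise $g(1/2,d)<d$ for some $d>1/2$. Choose $c$ with $1/2\le g(1/2,d)<c<d$. A triple is allowed if all its nodes tie, or if two nodes tie and each beats the third with value $c$ or $d$. Hence the law is loose.
\end{proof}

\begin{proof}({\bf Proposition~\ref{prop:sym}})
By symmetry, we may treat $a,c,d$ as real numbers with $c<d$. The law of $T_{\bf M}$ is closed. In it, $(a,d,d)$ forces $a\ge d$, and then $(a,c,d)$ forces $c\ge d$. So it is rigid. Every other t-norm has some $d$ with $c:=T(d,d)<d$. All symmetric relations with values in $\{c,d\}$ are then $T$-transitive, so the law is loose.
\end{proof}

\begin{proof}({\bf Corollary~\ref{cor:count}})
The loose case is the construction in the proof of Theorem~\ref{thm:main}. In the rigid case, let $t$ be the midpoint of two consecutive values used by $\Delta$. By (\ref{eq:fat}), the sets $\{e:Q(e)>t\}$ form a family of VC dimension $d\le n^{1+o(1)}$. By the Sauer--Shelah lemma there are at most $(n^2+1)^d$ of them. A relation is determined by these sets for a bounded number of thresholds $t$. For colourings, encode the colours as distinct values of a symmetric relation.
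\end{proof}

\begin{proof}({\bf Proposition~\ref{prop:limits}})
All lower bounds use one observation. Let $G$ be a graph on $\V$ with $N$ edges, each given one orientation. Suppose that for every subgraph $H$, some member of the class is within $1/10$ of the indicator of $H$ on the edges of $G$. Sample these edges uniformly and label them by the indicator of a uniformly random $H$. As in the proof of Theorem~\ref{thm:main}, a learner with at most $N/2$ examples has loss at least $1/16$ with probability at least $1/2$. The best loss in the class is at most $1/100$. So the sample complexity at $\eps=1/20$ exceeds $N/2$.

1. We use subgraphs of graphs of large girth, as in lower bounds for metric embeddings \cite{Matousek}. For each $j\ge10$ and all large $n$, there is a graph with $n$ nodes, at least $n^{1+1/(2j)}$ edges and no cycle of length at most $j$ \cite{Bollobas}. Choose such a graph $G_j$ on $n_j\ge j$ nodes with at least $2n_j^{1+\xi(n_j)}$ edges. For each spanning subgraph $H$, put
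\[
S_H(v,v')=\max\Big(0,\ 1-\frac{\log\mathrm{dist}_H(v,v')}{\log j}\Big).
\]
This equals $1$ on the edges of $H$ and $0$ on the other edges of $G_j$. By the triangle inequality, the two smallest values in any triple differ by at most $\log2/\log j$. Change the values by at most $1/j$ to obtain an injective map $Q_H:\Ed\to[0,1]$.

Let $\Delta$ consist of the symmetric $T_{\bf M}$-transitive triples, together with all triples of all the $Q_H$ and of their converses. Each $j$ adds finitely many triples, and their distance from the $T_{\bf M}$-transitive triples tends to zero with growing $j$. So $\Delta$ is closed. Suppose that (\ref{eq:loose}) holds. By injectivity, $(a,a,a)$ is not an added triple, so the two coordinates of $a$ are equal. By injectivity again, none of the five triples is an added one. This contradicts the rigidity of the law of $T_{\bf M}$. Hence $\Delta$ is rigid, and the observation gives the lower bound at every $n_j$.

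2. Take the adjacency relations of graphs without a four-cycle. Their maximum number of edges is $\Theta(n^{3/2})$ \cite{Bollobas}. The observation gives the lower bound. A shattered set of edges contains no four-cycle, so (F1) gives the upper bound.

3. Take disjoint copies of all finite graphs without a four-cycle. Perturb their adjacency relations symmetrically by at most $10^{-3}$, so that no two unordered pairs, in the same graph or in different ones, get the same value. Let $\Delta$ consist of the resulting triples.

In a $\Delta$-transitive relation, each value names a pair of vertices of one of these graphs, and the three values of a triple name the three pairs of a three-element set. For $n\ge5$, the values at one node name at least four distinct, pairwise intersecting pairs, which therefore share a vertex. Distinct nodes receive distinct vertices, because the three pairs of a three-element set have no common vertex. So the relation is a perturbed adjacency relation of a graph without a four-cycle. The perturbation changes each loss by at most $2\cdot10^{-3}$, and both bounds follow as in part 2.
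\end{proof}

\end{document}
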